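\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Local Form of Bennett's Inequality and Its Converse\\ (for Bounded Martingales with a Fixed Variance Budget)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Chernoff bound estimates the probability that a sum lands beyond a threshold. We estimate the probability that it lands in a window of constant length.

The sum is any martingale whose steps lie in $[-1,1]$ and whose conditional variances add up to exactly $v$. For such sums, Kuszmaul proved upper and lower tail bounds that agree up to constant factors in the exponent in the small-deviation regime. We prove four stronger statements:
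\begin{itemize}
\item for $0<\eta\le 1$ and $|x|\le v+1$, the sum lands at distance less than $1+\eta$ from $x$ with probability at least $c_\eta>0$ times the Poisson$(v)$ mass at $\lfloor v+1-|x|\rfloor$, and this fails for $\eta=0$;
\item for $x\ge0$, it lands in $[x,x+1]$ with probability at most an absolute constant times the Poisson$(v)$ mass at $\lfloor v+x\rfloor$;
\item whenever $x\ge1$ and no rounding occurs, these bounds are optimal up to constant factors in the probability;
\item a Gaussian local limit theorem holds on windows whose length grows arbitrarily slowly, at distance $o(v^{2/3})$ from the mean.
\end{itemize}
\end{abstract}

\section{Introduction}

Chernoff bounds survive a great deal of dependence. Kuszmaul \cite{Kus} illustrates this with a game. A player, Alice, builds a sum $X=X_1+\dots+X_n$ by choosing the distribution of each term after seeing the earlier terms. Each distribution has mean zero and lives on $[-1,1]$, and the variances must add up to exactly $v$. For integer $v$ and $1\le k\le\sqrt v$, his adaptive Bennett inequality and its converse \cite[Theorems 11 and 12]{Kus} give
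\begin{equation}\label{eq:old}
\Pr[X\ge k\sqrt v]\le 2^{-\Omega(k^2)}\qquad\text{and}\qquad \Pr[X\ge \Omega(k\sqrt v)]\ge 2^{-O(k^2)}.
\end{equation}

We strengthen both bounds for this game, with no additional assumption. The new bounds have three features.
\begin{enumerate}
\item \textbf{Locality:} They apply to single windows of constant length, and \eqref{eq:old} follows by adding windows. The lower bound needs an open window of length greater than $2$, and the number $2$ is exact.
\item \textbf{Tightness:} They have the optimal exponent, and at lattice points they are attained up to a constant factor in the probability. The lower bound reaches all the way to $\pm v$, beyond which Alice can make the probability zero.
\item \textbf{A Local Limit Theorem:} As the window grows, the constant factors tend to one, provided that its endpoints are moved by the logarithm of its length, up to a constant.
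\end{enumerate}

There are two limitations. We do not compute the constants. Also, the upper bound in \cite{Kus} needs only $X_i\le1$, while we need $|X_i|\le1$ throughout. Some such restriction is necessary: a single mean-zero step with values $\epsilon$ and $-v/\epsilon$ has variance $v$, and it equals $\epsilon$ with probability tending to $1$ as $\epsilon\to0$.

\paragraph{How to think about local Chernoff bounds.}
Formally, a \defn{strategy} is a finite sequence $X_1,\dots,X_n\in[-1,1]$, adapted to a filtration $(\mathcal F_i)$, with $\E[X_i\mid\mathcal F_{i-1}]=0$. Write
\[
v_i=\E[X_i^2\mid\mathcal F_{i-1}],\qquad S_j=\sum_{i\le j}X_i,\qquad V_j=\sum_{i\le j}v_i,\qquad X=S_n .
\]
The strategy has \defn{budget} $v>0$ if $V_n=v$ almost surely. The individual $v_i$ may be random and arbitrarily small. Let $N_t$ be Poisson with mean $t$, and put $p_t(j)=\Pr[N_t=j]$ and $\Pi_t=N_t-t$. Logarithms are natural.

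Two strategies are worth keeping in mind. With rare jumps of $+1$, Alice can make $X$ approximate $\Pi_v$, whose right tail is heavier than Gaussian. With rare jumps of $-1$ she gets $-\Pi_v$, whose right tail is lighter. Our results say that, window by window, every strategy lies essentially between these two.

For example, let $H(r)=(1+r)\log(1+r)-r$ be Bennett's function. Theorems \ref{thm:lower} and \ref{thm:upper} and Stirling's formula give absolute constants $c,C>0$ such that every strategy with budget $v\ge1$ satisfies
\begin{equation}\label{eq:friendly}
\frac{c}{\sqrt v}\,e^{-vH(-x/v)}\;\le\;\Pr\big[|X-x|<2\big]\;\le\;\frac{C}{\sqrt v}\,e^{-vH(x/v)}\qquad(0\le x\le v).
\end{equation}
At $x=k\sqrt v$, both sides have the form $\Theta(1/\sqrt v)\cdot2^{-\Theta(k^2)}$.

The reason is a convergent integral. When the unspent budget is $t$, the probability of finishing in a given window should vary on the scale $\sqrt t$. Alice controls the third moment of her next step, and near the window this lets her change that probability by a relative amount $O(t^{-3/2})$ per unit of variance. Her total gain is therefore bounded. Far from the window third moments matter much more, but there the two Poisson strategies are the extreme choices.

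\paragraph{Paper outline.}
\begin{itemize}
\item \textbf{Short Windows (Section \ref{sec:short}).} We prove the local lower and upper bounds, deduce tail bounds, and show tightness.
\item \textbf{Long Windows (Section \ref{sec:long}).} We remove the constant factors and obtain the local limit theorem.
\end{itemize}
Appendix \ref{app} proves the routine Poisson estimates.

\paragraph{Historical context and past work.}
The tail bound $e^{-vH(x/v)}$ is due to Bennett \cite{Ben} for independent sums and to Freedman \cite{Fre} for martingales. Bentkus \cite{Btk} replaced it by $e^2/2$ times a log-linearly interpolated Poisson tail, when each conditional variance has a deterministic bound; see also Pinelis \cite{Pin}. Storopoli \cite{Sto} recently found exact tail bounds for a different game, in which the terms lie in $[0,1]$ and the budget constrains their conditional means.

Lower bounds for martingale crossing probabilities already appear in \cite{Fre}. For the final sum, Fan, Grama and Liu \cite{FGL}, extending Grama and Haeusler \cite{GH}, proved an expansion that in our setting reads
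\[
\left|\log\frac{\Pr[X>k\sqrt v]}{1-\Phi(k)}\right|=O\!\left(\frac{k^3+(1+k)\log v}{\sqrt v}\right)\qquad(0\le k\le\alpha_0\sqrt v)
\]
for large $v$; see also \cite{FS}. Here $\Phi$ is the normal distribution function and $\alpha_0$ is a small absolute constant. This does not determine the optimal exponent when $k=\Theta(\sqrt v)$. Nor can one subtract two such estimates to get the right order for a window much shorter than $\log v$, since Bolthausen \cite{Bol} showed that an error of order $\log v/\sqrt v$ really occurs in the distribution function.

The closest local result we know is due to Lee, Peres and Smart \cite{LPS}. They prove a Gaussian upper bound on small-ball probabilities for martingales in Hilbert space with bounded steps of conditional variance one, with an exponent that is not optimal. On the real line, we obtain the optimal exponent and a lower bound, and we constrain only the total variance. When the total variance is not fixed, Alice can raise small-ball probabilities by a power of $n$ \cite{GPZ,AZ}.

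Several of our tools are borrowed. The positivity in Lemma \ref{lem:swap} is Bentkus's comparison inequality. Replacing steps one at a time is Lindeberg's method, used for martingales in \cite{Bol}. Armstrong and Zeitouni \cite{AZ} bound controlled martingales by approximate solutions of a backward equation, as we do. Lemma \ref{lem:overshoot} is a checkpoint argument in the style of \cite{Kus}.

\section{Short Windows: Poisson Bounds on Both Sides}\label{sec:short}

Our goal in this section is the following pair of theorems.

\begin{theorem}[Local Lower Bound]\label{thm:lower}
For each $\eta\in(0,1]$ there is $c_\eta>0$ such that every strategy with budget $v$ satisfies
\[
\Pr\big[|X-x|<1+\eta\big]\ge c_\eta\,p_v\big(\lfloor v+1-|x|\rfloor\big)\qquad\text{for all }|x|\le v+1 .
\]
\end{theorem}

\begin{theorem}[Local Upper Bound]\label{thm:upper}
There is an absolute constant $C$ such that every strategy, with or without a budget, satisfies
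\[
\Pr\big[\exists j:\ x\le S_j\le x+1\text{ and }v-1\le V_j\le v\big]\le C\,p_v(\lfloor v+x\rfloor)
\]
for all $v>0$ and $x\ge0$. In particular, a strategy with budget $v$ has $\Pr[x\le X\le x+1]\le C\,p_v(\lfloor v+x\rfloor)$.
\end{theorem}

Adding windows gives a sharp form of \eqref{eq:old}. Its upper half is a bound of Bentkus's type.

\begin{corollary}[Tail Bounds]
For every strategy with budget $v$, every $x\ge0$ and every $\eta\in(0,1]$,
\[
\tfrac14c_\eta\Pr[N_v\le v-x-\eta]\le\Pr[X\ge x]\le C\Pr\big[N_v\ge\lfloor v+x\rfloor\big].
\]
\end{corollary}
\begin{proof}
For each integer $0\le j\le v-x-\eta$, the window $(v-j-\eta,\,v-j+2+\eta)$ lies to the right of $x$ and has probability at least $c_\eta p_v(j)$. No point is in more than four of these windows. For the upper bound, sum Theorem \ref{thm:upper} over $x,x+1,\dots$.
\end{proof}

The proofs use a smoothed Poisson mass function. Let $\xi$ be a sum of four independent uniform variables on $[0,1]$, and let $B$ be its density. Then $B$ is $C^2$, supported on $[0,4]$ and symmetric about $2$, and $\sum_{j\in\mathbb Z}B(w-j)=1$. Writing $w_+=\max(w,0)$, we also have
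\begin{equation}\label{eq:B}
B(w)\le w_+^3/6\ \text{ with equality for }w\le1,\qquad B(w)\ge1/6\ \text{ for }1\le w\le3 .
\end{equation}
With $\xi$ independent of $\Pi_t$, the density and distribution function of $-\Pi_t-\xi$ are
\[
g_t(y)=\sum_jp_t(j)B(t-y-j),\qquad G_t(y)=\Pr[\Pi_t+\xi\ge-y].
\]
Since independent Poisson variables add,
\begin{equation}\label{eq:semi}
\E\,g_{t-h}(y+\Pi_h)=g_t(y),\qquad \E\,G_{t-h}(y+\Pi_h)=G_t(y)\qquad(0\le h\le t).
\end{equation}

For a strategy with budget $v$, let $t_j=v-V_j$ be the unspent budget. Conditioned on the past at a stopping time $\tau$, the remaining steps form a strategy with budget $t_\tau$. So do their negatives.

The proof has three pieces. The first two treat small budgets, and their constants deteriorate quickly as the budget grows. The third transfers them to all budgets at a bounded cost.

\begin{proposition}[Small-Budget Lower Bound]\label{prop:smalllower}
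For every strategy with budget $t$, every $y\in\mathbb R$ and every $\eta\in(0,1]$,
\[
\Pr\big[|y+X|<1+\eta\big]\ge\tfrac1{16}\,e^{-15t/\eta^2}\big((t+1+\eta)^2-y^2\big)_+^2 .
\]
\end{proposition}

\begin{proposition}[Small-Budget Upper Bound]\label{prop:smallupper}
For each $T\ge1$ there is $C_T$ such that every strategy with budget $t\le T$ satisfies
\begin{enumerate}
\item[(a)] $\Pr[\max_{0\le j\le n}S_j\ge d]\le C_T\,g_t(-d-3)$ for all $d\ge-1$;
\item[(b)] $\Pr[X\ge d]\le\Pr[\Pi_t\ge d-C_T]$ for all $d\in\mathbb R$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Transfer]\label{prop:transfer}
There are absolute constants $C_0$ and $T_0\ge\max(2,4C_0^2)$ with the following property. Take a strategy with budget $v$ and a number $T\ge T_0$, and let $\tau$ be the first $j\ge0$ with $t_j\le T$. Then for all $y\in\mathbb R$ and $|s|\le3$,
\begin{align*}
\E\,g_{t_\tau}\big(s+|y+S_\tau|\big)&\ge(1-C_0/\sqrt T)\,g_v(s+|y|),\\
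\E\,g_{t_\tau}\big(s-|y+S_\tau|\big)&\le(1+C_0/\sqrt T)\,g_v(s-|y|).
\end{align*}
\end{proposition}

\subsection{Preliminaries}

A \defn{step} is a mean-zero random variable in $[-1,1]$. Our first lemma measures the effect of replacing a step by a Poisson variable of the same variance. Steps of variance zero can be ignored throughout.

\begin{lemma}[Poisson Replacement]\label{lem:swap}
Let $Y$ be a step with variance $h>0$. For $r\ge-1$ define
\[
K(r)=\tfrac12\big(\E(\Pi_h-r)_+^2-\E(Y-r)_+^2\big),
\]
and let $K(r)=0$ for $r<-1$. Then $K\ge0$ and $\int K\le h/3$. For every $F$ with a Lipschitz second derivative,
\[
\E F(Y)=\E F(\Pi_h)-\int F'''(r)K(r)\,dr .
\]
\end{lemma}
\begin{proof}
If $r\ge1$, then $(Y-r)_+=0$. If $r\le-h$, then $\E(\Pi_h-r)_+^2=h+r^2=\E(Y-r)^2$. In both cases $K(r)\ge0$. For $-h<r<1$, the bound $Y\le1$ gives $(Y-r)_+\le\frac{1-r}{1+h}|Y+h|$. Hence, by Cauchy--Schwarz,
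\[
\E(Y-r)_+^2\le\frac{h(1-r)^2}{1+h}=\frac{\big(\E[(\Pi_h-r)N_h]\big)^2}{\E N_h^2}\le\E(\Pi_h-r)_+^2 .
\]
On $[-1,\infty)$, Taylor's formula writes $F(w)$ as a quadratic plus $\frac12\int_{-1}^\infty F'''(r)(w-r)_+^2\,dr$. The identity follows because $Y$ and $\Pi_h$ have the same first two moments. Taking $F(w)=w^3$ gives $6\int K=h-\E Y^3\le2h$.
\end{proof}

Let $\gamma_t$ be the density of a centered normal variable of variance $t$. All constants in asymptotic notation are absolute. We take $T_0$ large in terms of these constants, which do not themselves depend on $T_0$. The next lemma is proved in Appendix \ref{app}. Statements about $g_t'''$ hold away from its jumps.

\begin{lemma}[Shape of the Smoothed Poisson Law]\label{lem:shape}
For $t\ge T_0-1$:
\begin{enumerate}
\item[(i)] $g_t^{(j)}(y)=\gamma_t^{(j)}(y)+O(t^{-(j+2)/2})$ for $0\le j\le3$, uniformly in $y$. In particular $g_t^{(j)}=O(t^{-(j+1)/2})$, and $g_t(y)=\Theta(t^{-1/2})$ for $|y|\le6\sqrt t$.
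\item[(ii)] On $(-\infty,-3\sqrt t\,]$ we have $g_t',g_t'',g_t'''\ge0$. On $[3\sqrt t,\infty)$ we have $g_t''\ge0\ge g_t'''$.
\item[(iii)] $G_t(y)=\Phi(y/\sqrt t)+O(t^{-1/2})$, uniformly in $y$.
\end{enumerate}
\end{lemma}

The kernel $K$ has unbounded support. Even from far to the left, it therefore reaches the region where these derivatives change sign. The following estimate makes this harmless.

\begin{lemma}\label{lem:reach}
Let $K$ be as in Lemma \ref{lem:swap}. If $t\ge T_0$ and $w\le4\sqrt t$, then
\[
\int_{-w-3\sqrt t}^\infty K(r)\,dr=O\big(h\sqrt t\,g_t(w)\big).
\]
\end{lemma}
\begin{proof}
If $w\ge-3\sqrt t$, use $\int K\le h/3$ and Lemma \ref{lem:shape}(i). Otherwise let $j=\lfloor-w-3\sqrt t\rfloor\ge0$. As $h\le1$, the integral is at most
\[
\tfrac16\,\E(N_h-j)_+^3\le\tfrac16\,p_h(j)\sum_{i\ge1}\frac{i^3h^i}{i!}\le3h\,p_h(j).
\]
Keeping one term of \eqref{eq:semi} gives $g_t(w)\ge p_h(j)\,g_{t-h}(w+j-h)$. The last factor is $\Theta(t^{-1/2})$, because $w+j-h$ is within $2$ of $-3\sqrt t$.
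\end{proof}

\subsection{A Lower Bound for Small Budgets}

This is the only place where the window must be longer than $2$.

\begin{proof}[Proof of Proposition \ref{prop:smalllower}]
Put $\ell=t+1+\eta$ and $\psi(t,y)=(\ell^2-y^2)_+^2$. We claim that every step $Y$ with variance $h\le t$ satisfies
\begin{equation}\label{eq:psi}
\E\,\psi(t-h,y+Y)\ge e^{-15h/\eta^2}\psi(t,y).
\end{equation}
We may assume $0\le y<\ell$, by symmetry and because the right side vanishes for $|y|\ge\ell$. Let $M=\ell-h+y\ge1+\eta$, so that $M+Y\ge\eta$. Define
\[
Z=(\ell-h-y-Y)(M+Y),\qquad W=\frac{1-Y}{M+Y}\ge0 .
\]
The left side of \eqref{eq:psi} is $\E Z_+^2$. Moreover
\[
\E[Z_+W]\ge\E[ZW]=\E[(\ell-h-y-Y)(1-Y)]=\ell-y,
\]
so Cauchy--Schwarz gives $\E Z_+^2\ge(\ell-y)^2/\E W^2$.

Now $MW=1-Q$, where $Q=(M+1)Y/(M+Y)$. We have $|Q|\le3|Y|/\eta$ and, since $\E Y=0$,
\[
-\E Q=\frac{M+1}{M}\,\E\frac{Y^2}{M+Y}\le\frac{2h}{\eta}.
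\]
Thus $M^2\,\E W^2\le1+13h/\eta^2$. Also $\ell+y=M+h\le(1+h)M$. Together these give
\[
\E Z_+^2\ge\frac{(\ell-y)^2(\ell+y)^2}{(1+h)^2(1+13h/\eta^2)},
\]
which implies \eqref{eq:psi}.

It follows that $e^{-15t_j/\eta^2}\psi(t_j,y+S_j)$ is a submartingale. Its final value is at most $16$, and is zero unless $|y+X|<1+\eta$.
\end{proof}

\subsection{An Upper Bound for Small Budgets}

\begin{proof}[Proof of Proposition \ref{prop:smallupper}]
For each $u\ge0$, the function $F_u(y)=\E(y+\Pi_u-d+1)_+^3$ has third derivative in $[0,6]$. By Lemma \ref{lem:swap}, $F_{t_j}(S_j)$ is a nonnegative supermartingale. By Jensen's inequality it is at least $1$ when $S_j\ge d$. Writing $w=t+d-1$, optional stopping gives
\begin{equation}\label{eq:cubic}
\Pr\big[\max_jS_j\ge d\big]\le F_t(0)=\sum_mp_t(m)(m-w)_+^3 .
\end{equation}

For (a), the symmetry of $B$ gives $g_t(-d-3)=\sum_mp_t(m)B(m-w)$. By \eqref{eq:B}, the terms of \eqref{eq:cubic} with $m-w\le1$ total at most $6g_t(-d-3)$. Let $m_0$ be the integer with $1<m_0-w\le2$. It is nonnegative because $w\ge-2$. The remaining terms total at most
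\[
p_t(m_0)\sum_{i\ge0}\frac{(i+2)^3\,T^i}{i!},
\]
and $p_t(m_0)\le6g_t(-d-3)$ by \eqref{eq:B}.

For (b), let $m=\lfloor w\rfloor$. If $m\ge8T$, then \eqref{eq:cubic} is at most
\[
p_t(m)\sum_{i\ge1}i^38^{-i}\le p_t(m)\le\Pr[\Pi_t\ge d-2].
\]
Otherwise $t+d<8T+2$, and then $\Pr[\Pi_t\ge d-8T-2]=1$.
\end{proof}

\subsection{From Small Budgets to Large Ones}

The extreme strategies jump in opposite directions on the two sides of the window. We therefore glue $g_t$ to its mirror image. Near the seam both are close to the same Gaussian, so the gluing is cheap.

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
If $v\le T$, then $\tau=0$ and there is nothing to prove. Assume $v>T$, so that $T-1<t_\tau\le T$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(z)+\chi(-z)=1$ and $\chi=1$ on $[1,\infty)$. For $\sigma=\pm1$ define
\[
u_\sigma(t,y)=\chi(y/\sqrt t)\,g_t(s+\sigma y)+\chi(-y/\sqrt t)\,g_t(s-\sigma y).
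\]
This function is even in $y$, and it equals $g_t(s+\sigma|y|)$ for $|y|\ge\sqrt t$. By Lemma \ref{lem:shape}(i) and the evenness of $\gamma_t$,
\begin{equation}\label{eq:mirror}
\partial_y^j\big[g_t(s\pm y)\big]=\gamma_t^{(j)}(y)+O(t^{-(j+2)/2})\qquad(j=0,1,2).
\end{equation}
The case $j=0$ shows that, for all $y$,
\begin{equation}\label{eq:unglue}
u_\sigma(t,y)=\big(1+O(t^{-1/2})\big)\,g_t(s+\sigma|y|).
\end{equation}

We claim that there is an absolute constant $A$ such that, for $t\ge T_0$ and every step $Y$ with variance $h$,
\begin{equation}\label{eq:onestep}
\begin{aligned}
\E\,u_{+}(t-h,y+Y)&\ge(1-Aht^{-3/2})\,u_+(t,y),\\
\E\,u_{-}(t-h,y+Y)&\le(1+Aht^{-3/2})\,u_-(t,y).
\end{aligned}
\end{equation}
By symmetry assume $y\ge0$. Put $w=s+\sigma y$, and let $K$ be the kernel of the step $\sigma Y$. Lemma \ref{lem:swap} and \eqref{eq:semi} give
\begin{equation}\label{eq:error}
\E\,g_{t-h}(w+\sigma Y)-g_t(w)=-\int g_{t-h}'''(w+r)K(r)\,dr .
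\end{equation}

\emph{Near the window: $y\le5\sqrt t$.} Write $u_\sigma(t,y)=g_t(s+\sigma y)+e(t,y)$, where
\[
e=\chi(-y/\sqrt t)\,D,\qquad D=g_t(s-\sigma y)-g_t(s+\sigma y).
\]
By \eqref{eq:error} and Lemma \ref{lem:shape}(i), the expected change in the first term is $O(ht^{-2})$. By \eqref{eq:mirror}, $\partial_y^jD=O(t^{-(j+2)/2})$ for $j\le2$. Differentiating the definition of $g_t$ gives, for every $z$,
\[
\partial_tg_t(z)=g_t(z+1)-g_t(z)-g_t'(z)=\tfrac12g_t''(z)+O(t^{-2}).
\]
Hence $\partial_tD=\frac12\partial_y^2D+O(t^{-2})=O(t^{-2})$. The cutoff has $j$-th derivative $O(t^{-j/2})$ in $y$ and first derivative $O(1/t)$ in $t$. So $\partial_te$ and $\partial_y^2e$ are both $O(t^{-2})$, uniformly in $y\in\mathbb R$.

Since $\E Y=0$, Taylor's formula shows that the expected change in $e$ is also $O(ht^{-2})$. As $u_\sigma(t,y)=\Theta(t^{-1/2})$ in this range, \eqref{eq:onestep} follows.

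\emph{Far from the window: $y>5\sqrt t$.} The cutoff plays no role here, so the expected change in $u_\sigma$ is exactly \eqref{eq:error}.

If $\sigma=+1$, then $w+r\ge3\sqrt t$ for all $r\ge-1$. By Lemma \ref{lem:shape}(ii), the change is nonnegative.

If $\sigma=-1$, then $w<0$, and $g'''_{t-h}(w+r)\ge0$ whenever $w+r\le-3\sqrt t$. By Lemmas \ref{lem:shape}(i) and \ref{lem:reach}, the change is at most
\[
O(t^{-2})\cdot O\big(h\sqrt t\,g_t(w)\big)=O(ht^{-3/2})\,u_-(t,y).
\]
This proves \eqref{eq:onestep}.

\emph{Multiplying the errors.} Up to time $\tau$, the process
\[
u_\sigma(t_j,y+S_j)\Big/\prod_{i\le j}\big(1-\sigma Av_it_{i-1}^{-3/2}\big)
\]
is a submartingale for $\sigma=+1$ and a supermartingale for $\sigma=-1$. On every path,
\[
\sum_{i\le\tau}v_it_{i-1}^{-3/2}\le\int_{T-1}^\infty t^{-3/2}\,dt=\frac2{\sqrt{T-1}},
\]
so the product is $1+O(T^{-1/2})$. Optional stopping, with \eqref{eq:unglue} at times $0$ and $\tau$, completes the proof.
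\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
With $\ell=t+1+\eta\ge1$, the bound \eqref{eq:B} gives
\[
6\,g_t(|y|-1-\eta)\le(\ell-|y|)_+^3\le(\ell^2-y^2)_+^2 .
\]
Take $\tau$ as in Proposition \ref{prop:transfer}, with $T=T_0$. Applying Proposition \ref{prop:smalllower} to the steps after $\tau$, we get
\[
\Pr\big[|X-x|<1+\eta\bigm|\mathcal F_\tau\big]\ge\tfrac38\,e^{-15T_0/\eta^2}\,g_{t_\tau}\big(|S_\tau-x|-1-\eta\big).
\]
By Proposition \ref{prop:transfer} with $s=-1-\eta$ and $y=-x$, the last factor has expectation at least $\frac12g_v(|x|-1-\eta)$.

Write $v+1-|x|=m+\theta$, with $m$ an integer and $0\le\theta<1$. Keeping one term in the definition of $g_v$ gives
\[
g_v(|x|-1-\eta)\ge p_v(m)B(\theta+\eta)\ge p_v(m)\,\eta^3/6 .
\]
The theorem follows with $c_\eta=\eta^3e^{-15T_0/\eta^2}/32$.
\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
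We first reduce to a strategy with budget $v$. Stop Alice just before the first step that would take $V_j$ above $v$. This is allowed because $v_j$ is known before step $j$. Then let her spend whatever remains of $v$ on $\lceil v\rceil$ fair two-valued steps of equal size. If the event in the theorem occurred originally, it still occurs.

Take $\tau$ as in Proposition \ref{prop:transfer}, with $T=T_0$, and put $y=-x-\frac12$. Any index $j$ witnessing the event has $t_j\le1$, so $j\ge\tau$. After time $\tau$, the sum must therefore travel at least $d=|y+S_\tau|-\frac12$ toward the center of the window. By Proposition \ref{prop:smallupper}(a), this has conditional probability at most
\[
C_{T_0}\,g_{t_\tau}\big(-\tfrac52-|y+S_\tau|\big).
\]
By Proposition \ref{prop:transfer} with $s=-\frac52$, the expectation of this quantity is at most $2C_{T_0}\,g_v(-x-3)$.

Finally, $g_v(-x-3)$ is a convex combination of masses $p_v(m)$ with $m>v+x-1$. Each of them is at most $p_v(\lfloor v+x\rfloor)$, because $p_v$ is nonincreasing from $\lfloor v\rfloor$ onward.
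\end{proof}

\subsection{Tightness}\label{sec:tight}

Let $h=v/n\le1$. Take $n$ independent steps, each equal to $1$ with probability $h/(1+h)$ and to $-h$ otherwise. This strategy has budget $v$. Its sum is $X=(1+h)J-v$, where the binomial variable $J$ converges in distribution to $N_v$ as $n\to\infty$.

If $m=v+x$ is an integer and $n$ is large, then $J=m$ implies $X\in[x,x+1]$. So Theorem \ref{thm:upper} is tight up to the constant $C$.

Next negate the steps, and suppose that $1\le x\le v+1$ and that $m=v+1-x$ is an integer. For large $n$, the event $|X-x|<1+\eta$ forces $m-3\le J\le m$. The probability of the latter event tends to a limit of at most $4p_v(m)$, since $m\le v$. So Theorem \ref{thm:lower} is tight up to the constant $c_\eta$. This strategy also has $X\le v$, so it misses every window lying beyond $v$.

Finally, for integer $v$, a sum of $v$ fair $\pm1$ steps never satisfies $|X-x|<1$ when $x-v$ is an odd integer. So Theorem \ref{thm:lower} is false for $\eta=0$.

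\section{Long Windows: Removing the Constant Factors}\label{sec:long}

The loss in Proposition \ref{prop:transfer} vanishes as $T$ grows, and a long window lets us take $T$ large.

\begin{theorem}[Poisson Bounds for Long Windows]\label{thm:long}
There is an absolute constant $C$ such that the following holds. For every strategy with budget $v$, every $x\ge0$ and every $L\ge C$, with $\delta=C\log L$,
\begin{align*}
\Pr[x\le X\le x+L]&\ge(1-\delta/L)\,\Pr[x+\delta\le-\Pi_v\le x+L-\delta],\\
\Pr[x\le X\le x+L]&\le(1+\delta/L)\,\Pr[x-\delta\le\Pi_v\le x+L+\delta].
\end{align*}
\end{theorem}

One cannot take $\delta=o(\log L)$. With $L=v$, applied to $X$ and $-X$, that would give a Berry--Esseen bound of $o(\log v/\sqrt v)$, contrary to Bolthausen's example \cite{Bol}.

\begin{corollary}[Local Limit Theorem]
For every strategy with budget $v$, every $|x|\le v^{2/3}$ and every $2\le L\le v^{1/6}$,
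\[
\Pr[x\le X\le x+L]=\frac{L\,e^{-x^2/(2v)}}{\sqrt{2\pi v}}\left(1+O\!\left(\frac{\log L}{L}+\frac{|x|^3}{v^2}\right)\right).
\]
\end{corollary}
\begin{proof}
The claim is trivial for bounded $v$. For $|j-v|\le v/2$, Stirling's formula gives
\[
\log\frac{p_v(j)}{\gamma_v(j-v)}=O\!\left(\frac{1+|j-v|}{v}+\frac{|j-v|^3}{v^2}\right).
\]
So whenever $|j-v|=|x|+O(L)$, we have $p_v(j)=\gamma_v(x)\big(1+O(1/L+|x|^3/v^2)\big)$.

Split the window at $0$ if necessary, and treat a negative piece by negating the strategy. A piece of length $L'$ has probability $\gamma_v(x)\big(L'+O(\log L+L|x|^3/v^2)\big)$. This follows from Theorem \ref{thm:long} if $L'\ge C$, and from Theorem \ref{thm:upper} otherwise. If the point $0$ is counted twice, its mass is $O(\gamma_v(x))$ by Theorem \ref{thm:upper}.
\end{proof}

\subsection{Preliminaries}

We need a comparison for half-lines that loses no multiplicative factor. It is a one-sided, Poisson counterpart of Bolthausen's bound.

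\begin{lemma}\label{lem:half}
There is an absolute constant $C_1$ such that every strategy with budget $v$ satisfies, for all $d\in\mathbb R$ and $R\ge C_1\log(2+v)$,
\[
1-G_v(R+d)\le\Pr[X\ge d]\le G_v(R-d).
\]
\end{lemma}
\begin{proof}
The left inequality follows from the right one applied to $-X$ and $-d$.

For the right one, let $t\ge T_0$ and let $Y$ be a step with variance $h$. By Lemma \ref{lem:swap} and \eqref{eq:semi},
\[
\E\,G_{t-h}(w+Y)-G_t(w)=-\int g''_{t-h}(w+r)K(r)\,dr .
\]
If $w>4\sqrt t$, this is nonpositive by Lemma \ref{lem:shape}(ii). If $w\le4\sqrt t$, it is at most $O(h/t)\,g_t(w)$ by Lemmas \ref{lem:shape} and \ref{lem:reach}. In the second case we also have $g_t=\Omega(g_t(w))$ on $[w,w+1]$. This holds by monotonicity if $w+1\le-3\sqrt t$, and by Lemma \ref{lem:shape}(i) otherwise. So there is an absolute constant $A'$, which we may assume is at most $T_0$, such that for all $w$,
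\[
\E\,G_{t-h}(w+Y)\le G_t(w+A'h/t).
\]

If $v\le T_0$, the lemma follows from Proposition \ref{prop:smallupper}(b). Otherwise, let $\tau$ be the first $j$ with $t_j\le T_0$. Since $\log t-\log(t-h)\ge h/t$, the process
\[
G_{t_j}\big(S_j-d+C_{T_0}+A'\log t_j\big)
\]
is a supermartingale up to time $\tau$. As $t_\tau\ge1$, Proposition \ref{prop:smallupper}(b) shows that its value at $\tau$ is at least $\Pr[X\ge d\mid\mathcal F_\tau]$. Taking expectations finishes the proof.
\end{proof}

From now on $L$ exceeds a large absolute constant, and
\[
T=(L/\log L)^2,\qquad R=5+C_1\log(2+T)=O(\log L).
\]
In particular $T\ge T_0$ and $R\le\min(\sqrt T,L/6)$. With a budget of at most $T$, Alice is unlikely to pass all the way through a window of length $L$.

\begin{lemma}\label{lem:overshoot}
If a strategy has budget $t\le T$ and $d\ge-L/2$, then $\Pr[X>d+L]\le L^{-1}\Pr[X\ge d]$. The same holds with $\Pi_t$ in place of $X$.
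\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $S_j\ge d+L/2$ for some $j\ge0$. At the first such $j$ we have $S_j\le d+L/2+1$. Freedman's inequality \cite{Fre} says that a strategy with budget at most $T$ has $\Pr[|X|\ge a]\le2\exp(-a^2/(2T+2a))$ for $a>0$. Apply it to the remaining steps with $a=L/2-1$. Given $\mathcal E$, the sum then finishes outside $[d,d+L]$ with probability at most $e^{-\Omega(\log^2L)}\le1/(L+1)$.

Since $X>d+L$ implies $\mathcal E$, we get
\[
\Pr[X>d+L]\le\frac{\Pr[\mathcal E]}{L+1},\qquad\Pr[X\ge d]\ge\frac{L\Pr[\mathcal E]}{L+1}.
\]
For $\Pi_t$, apply this to the strategies of Section \ref{sec:tight} and use the portmanteau theorem.
\end{proof}

\subsection{The Upper and Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:long}]
First consider any strategy with budget $t\le T$, and any $d\ge-L/2$. We claim that
\begin{equation}\label{eq:junction}
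\Big(1-\frac1L\Big)\int_{d+R}^{d+L-R}g_t(r)\,dr\;\le\;\Pr[d\le X\le d+L]\;\le\;\Big(1-\frac1L\Big)^{-1}\int_{d-R}^{d+L+R}g_t(-r)\,dr .
\end{equation}
By Lemmas \ref{lem:overshoot} and \ref{lem:half}, the probability is at least $(1-1/L)(1-G_t(R+d))$, which gives the left inequality. By Lemma \ref{lem:half} it is at most $G_t(R-d)=\int_{d-R}^\infty g_t(-r)\,dr$. Since $R\ge5$, the part of this integral beyond $d+L+R$ is at most
\[
\Pr[\Pi_t>d+L]\le L^{-1}\Pr[\Pi_t\ge d]\le L^{-1}G_t(R-d).
\]
This gives the right inequality.

Next we show that, for an arbitrary budget $v$ and some $\epsilon=O(T^{-1/2})=O(\log L/L)$,
\begin{equation}\label{eq:goal}
(1-\epsilon)\int_{x+R}^{x+L-R}g_v(w)\,dw\;\le\;\Pr[x\le X\le x+L]\;\le\;(1+\epsilon)\int_{x-R}^{x+L+R}g_v(-w)\,dw .
\end{equation}
If $v\le T$, this follows from \eqref{eq:junction}. Otherwise take $\tau$ as in Proposition \ref{prop:transfer}, and condition on $\mathcal F_\tau$. Put $t=t_\tau\in(T-1,T]$ and $d=|S_\tau-x-L/2|-L/2$. Then $X\in[x,x+L]$ exactly when the sum of the remaining steps, negated if $S_\tau>x+L/2$, lies in $[d,d+L]$. So \eqref{eq:junction} bounds the conditional probability.

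In the two integrands of \eqref{eq:junction} we may replace $r$ by $|r|$, at the cost of a factor $1+O(T^{-1/2})$. Indeed, nothing changes if the lower limit is nonnegative. If it is negative, the range of integration contains $[0,L/3]$, so $\gamma_t$ has mass at least $1/3$ on that range. By Lemma \ref{lem:shape}(iii), both versions of the integral are within $O(T^{-1/2})$ of this mass.

After a change of variable, and up to factors $1+O(T^{-1/2})$, the conditional probability therefore lies between
\[
\int_{x+R}^{x+L-R}g_{t_\tau}\big(|S_\tau-w|\big)\,dw\qquad\text{and}\qquad\int_{x-R}^{x+L+R}g_{t_\tau}\big(-|S_\tau-w|\big)\,dw .
\]
Take expectations, and apply Proposition \ref{prop:transfer} with $s=0$ and $y=-w$. The integrands become $g_v(|w|)$ and $g_v(-|w|)$, again up to factors $1+O(T^{-1/2})$. Negative $w$ occur only in the second integral, and they satisfy $|w|\le R\le\sqrt v$. For these, Lemma \ref{lem:shape}(i) gives $g_v(-|w|)=(1+O(v^{-1/2}))\,g_v(-w)$. This proves \eqref{eq:goal}.

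Finally, $g_v$ is the density of $-\Pi_v-\xi$, and $0\le\xi\le4$. So \eqref{eq:goal} implies the theorem for any $\delta\ge\max(R+4,\epsilon L)$, and this maximum is $O(\log L)$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:shape}}\label{app}

Let $\nabla p_t(m)=p_t(m)-p_t(m-1)$, with $p_t(m)=0$ for $m<0$. Let $B_k$ be the density of a sum of $k$ independent uniform variables on $[0,1]$, so that $B=B_4$. Since $B_k'(w)=B_{k-1}(w)-B_{k-1}(w-1)$, we have
\begin{equation}\label{eq:spline}
g_t^{(j)}(y)=(-1)^j\sum_m\nabla^jp_t(m)\,B_{4-j}(t-y-m)\qquad(0\le j\le3).
\end{equation}
The sum is a convex combination of values $\nabla^jp_t(m)$ with $|m-t+y|\le4$.

\emph{Part (i).} By Fourier inversion,
\begin{align*}
\nabla^jp_t(m)&=\frac1{2\pi}\int_{-\pi}^{\pi}(1-e^{i\theta})^j\,e^{t(e^{i\theta}-1-i\theta)}\,e^{-i(m-t)\theta}\,d\theta,\\
\gamma_t^{(j)}(m-t)&=\frac1{2\pi}\int_{\mathbb R}(-i\theta)^j\,e^{-t\theta^2/2}\,e^{-i(m-t)\theta}\,d\theta .
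\end{align*}
On $[-\pi,\pi]$, the exponents $t(e^{i\theta}-1-i\theta)$ and $-t\theta^2/2$ have real parts at most $-t\theta^2/5$, and they differ by at most $t|\theta|^3/6$. So the integrands differ by
\[
O\big(|\theta|^{j+1}+t|\theta|^{j+3}\big)\,e^{-t\theta^2/5},
\]
which integrates to $O(t^{-(j+2)/2})$. The Gaussian integral over $|\theta|>\pi$ is exponentially small in $t$. Now use \eqref{eq:spline}, the evenness of $\gamma_t$, and $\gamma_t^{(j+1)}=O(t^{-(j+2)/2})$.

\emph{Part (ii).} By \eqref{eq:spline}, $g_t'''(y)=-\nabla^3p_t(m)$ for $m=\lfloor t-y\rfloor$. This vanishes if $m<0$. Otherwise put $d=m-t$. The identity $p_t(m-1)=p_t(m)\,m/t$ gives
\[
g_t'''(y)=\frac{p_t(m)}{t^3}\big(d^3-3td-3d^2+2d+2t\big).
\]
If $|y|\ge3\sqrt t$, then $|d|\ge2\sqrt t$ and $d$ has the sign of $-y$. In that case $|3td|\le\frac34|d|^3$, and the last three terms are $O(|d|^3/\sqrt t)$. So the bracket has the sign of $-y$, as required. The signs of $g_t''$ and $g_t'$ follow by integrating from $\pm\infty$, where these derivatives tend to zero.

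\emph{Part (iii).} Write $\Pi_t$ as a sum of $\lceil t\rceil$ independent copies of $\Pi_{t/\lceil t\rceil}$. The classical Berry--Esseen theorem shows that its distribution function is within $O(t^{-1/2})$ of $\Phi(y/\sqrt t)$. Adding $\xi\in[0,4]$ contributes another $O(t^{-1/2})$. \qed

\end{document}
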